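# A Dimension–Delay Law for Decentralized Adaptive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ agents looks for a target by asking noisy binary queries from a fixed library, and each answer travels one hop per round. We ask how much the network can learn per round under the best possible policy. For every connected undirected graph, every profile of binary symmetric sensors and every $d$, we determine up to absolute constants the largest rate that a library of VC dimension $d$ permits. It is the total rate of $d$ local teams that share the sensors, where a team of radius $r$ and strength $\omega$ contributes $r^{-1}\log(1+r\omega)$. Half-space queries in $\mathbb R^d$ attain it. The graph therefore changes the learning rate itself, and for half-spaces the worst-case price of decentralization has order $1+\sqrt{N/d}$. Every library falls into one of three classes: zero rate, a rate limited by the graph, or the sum of the sensor capacities on every graph. The converse holds at every finite horizon. It combines a Sauer–Shelah lemma for delayed answers with a noiseless observer that predicts the answers of the noisy network.

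## 1 Introduction

Adaptive sensing is fast because each measurement is aimed with the help of earlier ones. In a network, an agent must aim before the latest answers of distant agents arrive. It may then spend its query on something that the network as a whole already knows.

With passive observations, slow mixing typically costs only a transient (Nedić et al., 2017; Lalitha et al., 2018). Tsiligkaridis (2026) carried this picture to adaptive sensing over a finite target set. His error bounds use the Chernoff information of the queries actually asked, and the graph enters through its stationary weights and a bounded mixing term. These bounds evaluate the evidence that a policy has gathered. They do not say how much evidence the best policy could gather, and they leave continuous targets open.

We determine how fast the resolution can grow. Two things matter: how many independent questions the library can keep open at once, and how long an answer takes to reach the agents who could use it. For example, take $N\ge d$ sensors, each of capacity about $d/N$, and half-space queries in $\mathbb R^d$. A complete graph learns on the order of $d$ nats per round. A ring learns on the order of $d\sqrt{d/N}$, however long it runs and however large its messages are.

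**Contributions.**

1. **The optimal rate in every dimension.** An explicit team rate $\mathsf R_d$ bounds the capacity of every library of VC dimension $d$ and is attained by coordinate thresholds. The constants do not depend on the graph, the sensors or $d$.
2. **A Sauer–Shelah lemma with delays.** When answers arrive late, the number of possible transcripts is at most the number of question sets that never have more than $d$ members pending.
3. **A classification of all libraries.** The Littlestone and VC dimensions decide whether the capacity is zero, limited by the graph, or independent of it.
4. **The price of decentralization.** For half-spaces its worst-case order is $1+\sqrt{N/d}$. On homogeneous networks we also identify the dimension needed to make full use of the sensors.

## 2 Related Work

**Noisy search and delayed answers.** Noisy threshold search by one agent goes back to Horstein (1963) and Burnashev and Zigangirov (1974); see Gretta and Price (2024) for sharp bounds. With unrestricted queries, a central controller attains the sum of the sensor capacities (Tsiligkaridis et al., 2014). Ahlswede and Cai (2006) treat unrestricted queries with both noise and delay. Ambainis et al. (2002) solve noiseless threshold search with a constant delay and show that the delay lowers the rate. That is the closest earlier instance of the effect studied here.

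**Adaptive search over networks.** Tsiligkaridis et al. (2015) study the consistency of decentralized bisection. For log-linear pooling on $[0,1]$, Tsiligkaridis and Tsiligkaridis (2017) show that the log-belief at the target grows at a rate no smaller than a weighted average of the sensor capacities. The converse of Tsiligkaridis (2026) concerns a single pair of targets. We know of no earlier bound on the localization rate that captures its dependence on the graph, the noise and the dimension together.

**Combinatorial tools.** Our counting lemma extends the lemma of Sauer (1972) and Shelah (1972), and its proof adapts the polynomial arguments of Smolensky (1997) and Anstee et al. (2002). We use the prediction bound of Haussler, Littlestone and Warmuth (1994), in the Bayesian form of Haussler, Kearns and Schapire (1994). Making such a bound uniform over queries by duality is in the spirit of Chazelle and Welzl (1989). Sums of squared channel biases along paths appear in Evans and Schulman (1999). The same two dimensions give a trichotomy in transductive online learning (Hanneke et al., 2023).

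## 3 Decentralized Querying with Propagation Delay

The target $X$ lies in a set $\mathcal X$, and the library $\mathcal Q$ is a nonempty set of maps $\mathcal X\to\{0,1\}$. The agents are the $N$ vertices of a connected undirected graph $G$. Write $B(o,r)$ for the set of agents within distance $r$ of $o$.

A *slot* $u=(j,t)$ is an agent $j$ in a round $t\ge1$. In this slot the agent asks $q_u\in\mathcal Q$ and observes
$$Y_u=q_u(X)\oplus W_u,\qquad W_u\sim\mathrm{Bernoulli}(\epsilon_j),\qquad 0\le\epsilon_j<\tfrac12,$$
with independent noises. The *strength* of the sensor is $\eta_u=\eta_j=(1-2\epsilon_j)^2$. Its Shannon capacity $\mathrm{cap}_j$ lies between $\eta_j/2$ and $\eta_j$. Put $\eta(S)=\sum_{j\in S}\eta_j$ and $\eta_{\rm tot}=\sum_j\eta_j$. Logarithms are natural, and $\asymp$ means equality up to absolute constant factors.

**Policies.** Define the partial order
$$(i,t')\prec(j,t)\iff t-t'\ge\max\{1,\operatorname{dist}(i,j)\}.$$
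The query $q_u$ may be any function of a shared random seed $U$ and the answers $(Y_w)_{w\prec u}$. Agent $i$'s estimate after $T$ rounds may use $U$ and the answers preceding $(i,T+1)$. This includes every belief-pooling rule that communicates with neighbors once per round.

**Capacity.** A rate $R$ is *achievable* if there are finite sets $\Theta_T\subseteq\mathcal X$ with $|\Theta_T|\ge e^{RT}$ for large $T$, and policies under which all agents identify the target with probability tending to one, uniformly over $\Theta_T$. The *capacity* $\mathsf C(\mathcal Q)$ is the supremum of achievable rates.

**Dimensions.** Let $\mathrm{vc}(\mathcal Q)$ be the largest $d$ such that some $d$ queries take all $2^d$ answer patterns as the target varies. This is the VC dimension of the targets, viewed as functions on queries. It equals $d$ for half-spaces in $\mathbb R^d$ and for the coordinate thresholds $\mathbf 1\{x_k<a\}$. The Littlestone dimension $\mathrm{ld}(\mathcal Q)\ge\mathrm{vc}(\mathcal Q)$ is the largest depth of a complete binary query tree in which every path is followed by some target.

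## 4 Information Limits from Query Dimension

**The team rate.** A *team* has a center $o$, an integer radius $r\ge1$, and time shares $\alpha_j\ge0$ that vanish outside $B(o,r)$. Its strength is $\omega=\sum_j\alpha_j\eta_j$, and its rate is $r^{-1}\log(1+r\omega)$. A family of teams is *feasible* if each agent's shares sum to at most one. Define
$$\mathsf R_d=\max_{\text{feasible families of $d$ teams}}\ \sum_{k=1}^d\frac1{r_k}\log(1+r_k\omega_k).\tag{1}$$
A team needs about $r$ rounds to coordinate. In that time it can make about $r\omega$ reliable comparisons along one coordinate.

### 4.1 The capacity law

**Theorem 1 (Dimension–delay law).** There are absolute constants $c,C>0$ such that, for every graph, every sensor profile and every $d\ge1$:

(a) every library with $\mathrm{vc}(\mathcal Q)\le d$ has $\mathsf C(\mathcal Q)\le C\,\mathsf R_d$;

(b) coordinate thresholds in $\mathbb R^d$ have $\mathsf C(\mathcal Q)\ge c\,\mathsf R_d$.

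In particular, half-spaces in $\mathbb R^d$ have capacity $\asymp\mathsf R_d$.

So neither a richer geometry of the same dimension nor closer cooperation improves on $d$ separate one-dimensional searches by more than a constant factor. Part (a) follows from a finite-time bound. Write $Y^T$ for all answers in the first $T$ rounds.

**Theorem 2 (Finite-time converse).** If $\mathrm{vc}(\mathcal Q)\le d$, then for every finitely supported prior, every policy and every $T$,
$$I(X;Y^T\mid U)\le C\big[\,T\,\mathsf R_d+d\log(2+N/d)\,\big].\tag{2}$$

### 4.2 Counting transcripts when answers are late

Applying the Sauer–Shelah lemma once per round cannot prove (2), because it ignores the graph. We need a version that accounts for waiting time.

Consider one questioner who asks $n$ noiseless questions. Question $a$ has a fixed issue time $s_a$ and a fixed due time $e_a>s_a$. Its query may depend on all answers due at or before $s_a$. It is *pending* at time $\ell$ if $s_a\le\ell<e_a$. A set of questions is *$d$-sparse* if at most $d$ of its members are pending at any time.

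**Theorem 3 (Sauer–Shelah with delays).** If $\mathrm{vc}(\mathcal Q)\le d$, then the number of answer strings that a deterministic questioner can receive is at most the number of $d$-sparse sets.

When all questions are issued together, the bound is $\sum_{i\le d}\binom ni$. In general, each member of a sparse set occupies one of $d$ places for as long as it is pending.

**Proof idea for Theorem 2.** An auxiliary observer watches the network and asks noiseless questions of its own. At each of $L$ stages, called levels, and for each $k$, it issues $2d\beta^k$ questions that are due $k$ levels later. Here $\beta$ is a large constant. By Theorem 3, these exponentially many questions reveal only $O(dL)$ nats.

The batches let the observer predict the true answer to any query fixed $k$ levels earlier, with error at most $\beta^{-k}$. A network query can do better only by using earlier answers that the observer failed to predict. Failures therefore spread along chains of slots, much as in a branching process. With $L$ of order $T\mathsf R_d/d$, they die out except near fewer than $d$ centers. Appendix A gives the full proof.

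### 4.3 Three classes of libraries

**Corollary 1 (Classification).** For every library, graph and sensor profile:

1. If $\mathrm{ld}(\mathcal Q)<\infty$, then $\mathsf C(\mathcal Q)=0$.
2. If $\mathrm{ld}(\mathcal Q)=\infty$ and $\mathrm{vc}(\mathcal Q)=d<\infty$, then $c\,\mathsf R_1\le\mathsf C(\mathcal Q)\le C\,\mathsf R_d\le Cd\,\mathsf R_1$.
3. If $\mathrm{vc}(\mathcal Q)=\infty$, then $\mathsf C(\mathcal Q)=\sum_j\mathrm{cap}_j$.

Section 6 shows that changing the graph alone can change $\mathsf R_1$ by an unbounded factor. Hence a library has positive capacity that never depends on the graph if and only if its VC dimension is infinite.

## 5 Team Search Attains the Limit

Assign one team to each coordinate. Its center keeps an interval, the members vote on several thresholds at once, and the center either narrows the interval or backtracks. This is a batched form of the search of Feige et al. (1994).

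**Proposition 1 (Team search).** With coordinate thresholds on $[0,1)^d$, there is a policy that does not use the horizon and under which all agents' estimates satisfy
$$\|\widehat x_{i,T}-x\|_\infty\le\exp\!\Big(-\frac{T\,\mathsf R_d}{2500\,d}\Big),$$
except with a probability that decays exponentially in $T$, uniformly in the target $x$.

Applying Theorem 1(a) to grids shows that no half-space policy improves this exponent by more than a constant factor.

## 6 Consequences for Specific Networks

### 6.1 Homogeneous networks

**Corollary 2.** Suppose that all sensors have strength $\eta$ and all balls of radius $r$ have the same size $V(r)$. Then $\mathsf R_d$ is within a factor of two of
$$\max_{r\ge1}\ \frac dr\log\big(1+r\eta\min\{V(r),N/d\}\big).\tag{3}$$
Let $\tau=\min\{r\ge1:r\eta V(r)\ge1\}$ and $\chi=N\eta\tau/d$. If $\chi\le1$, then $\mathsf R_d\asymp N\eta$. If $\chi\ge1$, then $\mathsf R_d\le CN\eta\log(1+\chi)/\chi$.

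Here $\tau$ is the time a neighborhood needs to collect about one bit, so $N\eta\tau$ is a bandwidth–delay product. The sensors can be used to a constant fraction of their capacity exactly when $d$ is at least of that order. Evaluating (3) gives the following rates.

| Graph | Order of the capacity for half-spaces in $\mathbb R^d$ |
|---|---|
| Complete | $d\log(1+N\eta/d)$ |
| Square two-dimensional torus | $\min\{N\eta,\ d\eta^{1/3}\}$ |
| Ring | $\min\{N\eta,\ d\eta^{1/2}\}$ |

### 6.2 The worst network

The complete graph is equivalent to a central controller that operates all sensors in parallel.

**Corollary 3 (Price of decentralization).** For half-spaces in $\mathbb R^d$, divide the capacity of the complete graph by that of $G$ with the same sensors. The supremum of this ratio over connected $N$-vertex graphs and sensor profiles is $\asymp1+\sqrt{N/d}$.

## 7 Limitations

The constants are large, so Theorem 1 describes scaling and does not give exact capacities. For a general library in the second class of Corollary 1, the two bounds can differ by a factor of order $d$. Theorem 2 applies to a directed graph after its directions are dropped, but it may then be loose. We assume known binary symmetric sensors. We do not determine whether bisection with log-linear pooling attains $\mathsf R_d$ on any given network.

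## 8 Conclusion

For libraries of finite VC dimension, communication delay limits the rate of adaptive localization at all times. Up to absolute constants, the best rate in dimension $d$ is that of $d$ local teams, each searching one coordinate. Among libraries of positive capacity, only those of infinite VC dimension avoid the dependence on the graph.

## Appendix A: Complete Proofs

The letter $C$ denotes absolute constants that may change from line to line.

### A.1 Proof of Theorem 3

Number the questions so that $e_1\le\dots\le e_n$, and let $V\subseteq\{0,1\}^n$ be the set of possible answer strings. The real functions on $V$ form a space of dimension $|V|$, spanned by the monomials $y_S=\prod_{a\in S}y_a$. Give $S$ the rank $\sum_{a\in S}2^a$. It suffices to show that if $S$ is not $d$-sparse, then on $V$ the monomial $y_S$ is a linear combination of monomials of lower rank.

Let $S_0\subseteq S$ consist of $d+1$ questions pending at some time $\ell$. Let $1,\dots,m$ be the questions due at or before $\ell$. Every $a\in S_0$ exceeds $m$, and its query is determined by $y_{\le m}$. Since $\mathrm{vc}(\mathcal Q)\le d$, there is a pattern $z(y_{\le m})\in\{0,1\}^{S_0}$ that no target produces on these queries. Therefore
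$$y_{S\setminus S_0}\prod_{a\in S_0}\big(y_a-1+z_a(y_{\le m})\big)=0\quad\text{on }V.$$
Write each $z_a$ as a polynomial in $y_1,\dots,y_m$, expand, and use $y_a^2=y_a$. One term is $y_S$. Every other monomial $y_{S'}$ satisfies $S'\cap(m,n]\subsetneq S\cap(m,n]$, so it has lower rank. ∎

### A.2 Changing the target

In Sections A.2–A.6 we condition on $U$, so the policy is deterministic. We also restrict all queries to the finite support of the prior, so the library is finite.

Fix a slot $u$ and the answers of some initial rounds. Let $D$ be the set of slots $w\prec u$ that lie after those rounds. Let $P_x$ be the law of $(Y_w)_{w\in D}$ when the policy is continued with target $x$ and fresh noise, and let $E_x$ be its expectation. These answers determine $q_u$ and every $q_w$ with $w\in D$. Put
$$\Sigma(x,x')=\sum_{w\in D}\eta_w\mathbf 1\{q_w(x)\ne q_w(x')\}.$$
This random pseudometric is a version of the pathwise information of Tsiligkaridis (2026), restricted to the past of $u$. Let $\mathcal N_k(x,x')$ be the event that $\Sigma(x,x')\le(k+1)/4$ and that no $w\in D$ with $\eta_w>1/4$ separates $x$ from $x'$.

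**Lemma 1.** For every $[0,1]$-valued function $f$ of these answers and every integer $k\ge0$,
$$E_x\big[f\,\mathbf 1_{\mathcal N_k(x,x')}\big]\le e^{8(k+1)}E_{x'}f+4^{-k}E_x\Sigma(x,x').\tag{4}$$
Moreover,
$$E_xf\le e^8E_{x'}f+5E_x\Sigma(x,x').\tag{5}$$

*Proof.* Go through $D$ in time order. Consider the separating slots of strength at most $1/4$, and call such a slot *counted* if their total strength up to and including it is at most $(k+1)/4$. Whether $w$ is counted is known before $Y_w$ is drawn.

For a counted slot, the log-likelihood ratio of $x$ against $x'$ is $\xi_w=\pm b_w$, where
$$b_w=\log\frac{1+\sqrt{\eta_w}}{1-\sqrt{\eta_w}}\le2.2\sqrt{\eta_w}\le1.1.$$
Its conditional mean under $P_x$ is $b_w\sqrt{\eta_w}\le2.2\eta_w$. Let $Z$ be the sum of $\xi_w$ over counted slots. On $\mathcal N_k$ the full likelihood ratio is $e^Z$, so
$$E_x[f\mathbf 1_{\mathcal N_k}]\le e^{8(k+1)}E_{x'}f+P_x\big(Z>8(k+1)\big).$$

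Let $S$ be the $P_x$-martingale obtained by centering the counted $\xi_w$. If $Z>8(k+1)$, then $S$ ends above $7(k+1)$. Since $b_w^2\le5\eta_w$, Kolmogorov's maximal inequality shows that $S$ reaches $1$ with probability at most $5E_x\Sigma$. When it first does so, $S\le3.2$.

By Hoeffding's lemma, $\exp(S-\frac12\sum b_w^2)$ is a supermartingale, where the sum runs over the counted slots so far. Also $\frac12\sum b_w^2\le\frac58(k+1)$. Given the history at the first passage, the probability of ending above $7(k+1)$ is therefore at most
$$\exp\big(3.2+\tfrac58(k+1)-7(k+1)\big)\le e^{-3(k+1)}.$$
As $5e^{-3(k+1)}\le4^{-k}$, this proves (4). For (5), take $k=0$ and use $P_x(\mathcal N_0^c)=P_x(\Sigma>1/4)\le4E_x\Sigma$. ∎

### A.3 The observer and its cost

We use the following theorem of Haussler, Littlestone and Warmuth (1994). For a function class of VC dimension at most $d$, there is a rule that, given the labels of $n$ i.i.d. points, mislabels a fresh point with probability at most $d/(n+1)$. This holds for every distribution and every function in the class.

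**Lemma 2.** For every law $\mu$ on the targets and every $n$, there is a random list of $n$ queries with the following property. Let $X\sim\mu$ be independent of the list, and draw $\widetilde X$ from $\mu$ conditioned on giving the same answers to the list as $X$. Then
$$\mathbb P\big(q(X)\ne q(\widetilde X)\big)\le\frac{2d}{n+1}\qquad\text{for every }q\in\mathcal Q.$$

*Proof.* By the minimax theor
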